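# Balancing Betweenness by Deleting Edges, with an Application to Network Cohesion

Claude

*Autonomous unpublished manuscript*

## Abstract

Vertex betweenness is the congestion of the multicommodity flow that follows shortest paths, and it is often used in place of the optimal congestion. The two can differ by a factor linear in the number of nodes $n$. We ask how much of this gap can be removed by deleting edges or by assigning lengths to them.

Suppose a connected undirected network has an all-pairs flow of vertex congestion $c$ whose paths have $h$ nodes on average. We prove that it has a connected spanning subnetwork in which unweighted shortest paths have congestion $\tilde O(hc)$, however ties are broken. Betweenness can therefore be brought within a polylogarithmic factor of the optimum whenever a near-optimal flow has polylogarithmic average length, and within $\tilde O(\sqrt n)$ in every network. The bound $\tilde O(hc)$ can also be achieved for any given traffic matrix whose per-node totals do not exceed those of the flow.

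One consequence is a Cheeger-type inequality. In a network of cohesion $\phi$, the least betweenness of a connected spanning subnetwork, with endpoints counted, lies between $\Omega(1/(\phi n))$ and $\tilde O(1/(\phi^2n))$.

For the variant of betweenness that counts routes within a factor $1+1/\log n$ of the shortest, we determine the optimum over all edge lengths, in every connected network, up to polylogarithmic factors. It is governed by the probability that two random flow paths meet.

## 1 Introduction

**Betweenness and congestion** Bar-Yossef, Guy, Lempel, Maarek, and Soroka [1] rank overlapping clusters using *cohesion*, the sparsity of the sparsest vertex separator. They relate cohesion to the minimum vertex congestion of an all-pairs multicommodity flow. They then replace the optimal flow by the shortest path flow, whose congestion is the maximum vertex betweenness. As they point out, this last step has empirical support but no guarantee.

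Without further changes, no guarantee is possible. Join two cliques of equal size by a perfect matching, and add a hub adjacent to all nodes. The matching lets us route all pairs so that each node carries an $O(1/n)$ fraction of them. Shortest paths send a constant fraction through the hub.

In this example the trouble disappears once most of the hub's edges are deleted. It is not clear whether anything similar holds in general. A flow chooses routes for each pair separately, while a deletion affects all pairs at once, and relieving one node may overload another. We ask whether shortest paths are inherently worse than optimal flows, or only appear so because they are taken in the wrong subnetwork. Section 3 states the problem formally.

**Deleting edges** Our main result, Theorem 20, turns a flow into a subnetwork. Measure congestion as a fraction of the total traffic, and let $\tilde O$ hide factors polylogarithmic in $n$. Given an all-pairs flow with congestion $c$ and average length $h$ in a connected undirected network, we find a connected spanning subnetwork in which every node lies on shortest paths for only an $\tilde O(hc)$ fraction of the pairs. Distances in the subnetwork are ordinary hop counts, and the algorithm runs in expected polynomial time.

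If an optimal flow has polylogarithmic average length, the result is optimal up to a polylogarithmic factor. In every network the factor is at most $\tilde O(\sqrt n)$. The nodes may have different popularities, and the subnetwork can be tailored to any traffic matrix that respects these popularities. The proof is in Section 6.

**Cohesion** It follows that betweenness does measure cohesion, up to a square and logarithmic factors, once we minimize over subnetworks. If $G$ has cohesion $\phi$, then

$$\Omega\Big(\frac1{\phi n}\Big)\;\le\;\frac1n+\min_{G'}\mathrm{NVB}(G')\;\le\;\tilde O\Big(\frac1{\phi^2n}\Big).$$

Here NVB is the normalized vertex betweenness of [1], and $G'$ ranges over connected spanning subnetworks. In particular, every vertex expander has a spanning subnetwork in which all nodes have normalized betweenness $\tilde O(1/n)$. See Section 7.

**Choosing lengths** The quantity behind these bounds is the *interference* of a flow: its congestion plus the probability that two independently drawn paths meet. We show that interference is exactly the right parameter for a stable form of betweenness, which charges a node for every pair that can pass through it with a detour of at most a $1/\log n$ fraction. In every connected network, the minimum of this betweenness over all edge lengths equals the minimum interference, up to polylogarithmic factors. For this form the square in the inequality above is necessary. See Sections 5 and 7.

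We do not know whether the factor $h$, or the square, is necessary for ordinary betweenness.

**Balanced minors** The proofs do not imitate the given flow path by path. They use it to show that the network can be contracted onto any connected graph of maximum degree three and suitable size, with all nodes shared almost evenly among the contracted parts (Section 4). Contracting onto a cubic graph of nearly minimum diameter then forces shortest paths to spread out, because too few of them fit through any one node.

With unit lengths there is a further obstacle. The edges of the cubic graph become paths of very different lengths, and the short ones attract traffic. We overcome this by contracting onto a larger switching network, measuring the lengths that result, and using one part of that network to pad the paths of another.

## 2 Related work

The relation between uniform multicommodity flows and sparse cuts is due to Leighton and Rao [19]. Versions for vertex separators appear in [11, 1]. These results allow arbitrary routes.

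Minimizing the maximum betweenness has been studied in network science. Sreenivasan *et al.* [22] give a lower bound in terms of vertex separators and ask which routing protocols attain it. Heuristics based on edge lengths [9, 25] or edge deletion [20] perform well in simulations. We are not aware of an earlier worst-case guarantee comparable to ours for either operation.

Choosing lengths is also the basic problem of traffic engineering with shortest path protocols. For *link* congestion with general capacities and demands, there are polynomial gaps from the optimal flow [12] and strong hardness results [3, 7]. The optimum can be recovered if traffic may be split over paths that are not shortest [24]. We consider *vertex* congestion with equal capacities in undirected networks, and allow shortest paths only. Bounding traffic by per-node totals is the hose model of [10].

Expanders contain all sufficiently small sparse graphs as minors [8, 16]. Biswal, Lee, and Rao [2] used intersections between flow paths in the study of minor-free graphs. The closest precursor of Section 4 is the work of Korhonen and Lokshtanov [15], who obtain minors by sampling flow paths and applying the local lemma. That method is developed further in [14, 17], and the first half of our proof of Theorem 8 follows it. What we add is that the minor covers the whole network with balanced parts. For this we use the distributional local lemma of Haeupler, Saha, and Srinivasan [13] and the confluent flow theorem of Chen *et al.* [6].

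Counting nearly shortest paths to stabilize betweenness was proposed by Carpenter, Karakostas, and Shallcross [5]. The marking argument in Lemma 9 resembles the placement of portals in distance oracles [23].

## 3 Betweenness balancing framework

Throughout, $G=(V,E)$ is a connected undirected network with $n\ge3$ nodes, and $\pi$ is a probability distribution on $V$. The standard all-pairs setting has $\pi$ uniform. Logarithms are to base 2. In algorithmic statements, numbers are rational and flows are given as lists of paths.

**Definition 1 (Flows and interference).** A *$\pi$-flow* $f$ is a distribution on simple paths whose first and last nodes are independent, each with distribution $\pi$. A single node counts as a path. For $P,P'$ drawn independently from $f$, and $|P|$ the number of nodes of $P$, let

$$\operatorname{con}(f)=\max_v\Pr[v\in P],\qquad \operatorname{len}(f)=\mathbb E|P|,\qquad \operatorname{col}(f)=\Pr[P\cap P'\ne\emptyset].$$

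The *interference* of $f$ is $\mathcal I(f)=\operatorname{con}(f)+\operatorname{col}(f)$. We write $\operatorname{con}(G,\pi)$ and $\mathcal I(G,\pi)$ for the minima over all $\pi$-flows.

**Proposition 2.** *Every $\pi$-flow satisfies*

$$1/n\;\le\;\mathcal I(f)\;\le\;2\operatorname{len}(f)\operatorname{con}(f)\;\le\;2n\operatorname{con}(f)^2.$$

*Proof.* We have $1\le\operatorname{len}(f)=\sum_v\Pr[v\in P]\le n\operatorname{con}(f)$. Also $\operatorname{col}(f)\le\sum_v\Pr[v\in P]^2\le\operatorname{len}(f)\operatorname{con}(f)$. □

**Definition 3 (Load).** A *traffic matrix* $D:V\times V\to\mathbb R_{\ge0}$ is *$\pi$-bounded* if the row and the column of every node $v$ each sum to at most $\pi(v)$. Given positive edge lengths $\ell$ with distance function $d$, a node $v$ is *$\epsilon$-between* $s$ and $t$ if

$$d(s,v)+d(v,t)\le(1+\epsilon)\,d(s,t).$$

The *$\epsilon$-load* of $v$ is the sum of $D(s,t)$ over these pairs, and its *load* is its $0$-load. For the product traffic $D(s,t)=\pi(s)\pi(t)$, the maximum $\epsilon$-load is the *$\epsilon$-betweenness* $B_\epsilon(G,\ell)$. Lengths that are not specified equal 1.

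The load charges a pair in full to every node on any of its shortest paths, endpoints included. An upper bound on the load thus holds for every way of breaking ties or splitting traffic. In particular, $\mathrm{NVB}(G)=O(B_0(G))$ for uniform $\pi$.

> **The betweenness balancing problem**
>
> **Input:** *A network $G$ and a traffic matrix $D$.*
> **Output:** *A connected spanning subnetwork, or a choice of edge lengths, of small maximum load.*

For product traffic, no solution has maximum load below $\operatorname{con}(G,\pi)$, since shortest paths define a $\pi$-flow in $G$.

The *cohesion* of $G$ is the minimum of $|S|/(\min\{|A|,|B|\}+|S|)$ over all sets $S$ and all partitions of $V\setminus S$ into non-empty sets $A,B$ with no edge between them. A clique has cohesion 1. We use Corollary 25 of [1], which in our normalization reads as follows.

**Theorem 4 ([19, 11, 1]).** *If $G$ has cohesion $\phi$ and $\pi$ is uniform, then*

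$$\Omega\Big(\frac1{\phi n}\Big)\le\operatorname{con}(G,\pi)\le O\Big(\frac{\log n}{\phi n}\Big).$$

## 4 Balanced minors from flows

### 4.1 Three tools

**Lemma 5 (Local lemma).** *Consider finitely many bad events determined by independent random variables with finite ranges. Suppose each event depends on at most six variables, and for each variable the probabilities of the events depending on it sum to at most $1/24$. Then there is a distribution on assignments avoiding all bad events, under which every non-negative function of $j$ variables has at most $2^j$ times its original expectation.*

*Proof.* We use the following result of [21, 13]. Suppose numbers $x(A)\in[0,1)$ satisfy $\Pr[A]\le x(A)\prod(1-x(A'))$, where the product is over the other bad events sharing a variable with $A$. Then the Moser–Tardos algorithm avoids all bad events after at most $\sum x(A)/(1-x(A))$ resamplings in expectation. Its output satisfies any event $B$ with probability at most $\Pr[B]\prod(1-x(A))^{-1}$, where the product is over the bad events sharing a variable with $B$.

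Take $x(A)=2\Pr[A]$. The values $x(A)$ of the events depending on one variable sum to at most $1/12$. So the first product is at least $1/2$, and the second is at most $(12/11)^j$. The bound passes from events to non-negative functions by linearity. □

**Lemma 6 (Rounding).** *Let $B_1,\dots,B_N$ be disjoint connected sets of nodes in $G$. Suppose a random walk starts with distribution $\pi$, ends in $\bigcup_aB_a$, and meets each node and each set $B_a$ with probability at most $L$. Then $V$ can be partitioned into connected sets $V_a\supseteq B_a$ with $\pi(V_a)\le(1+\ln N)L$.*

*Proof.* Chen *et al.* [6] prove the following. If node demands can be routed fractionally to $N$ sinks with at most $L$ units at every node, then they can be routed along a forest rooted at the sinks with at most $(1+\ln N)L$ units at every node. The forest is found in polynomial time.

Contract each $B_a$ to a sink, stop the walk at its first sink, and erase its loops. This gives such a fractional routing of the demands $\pi$. The trees of the forest give the sets $V_a$. Any remaining nodes have zero demand and are added to adjacent sets one at a time. □

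**Lemma 7 (Compact cubic graphs).** *For every sufficiently large even $N$ there is a connected cubic graph $H_N$ on $N$ nodes, of diameter $O(\log N)$, with the following property. For every constant $C$ and every node $w$, the set*

$$\Pi_w(C)=\{(a,b):d_{H_N}(a,w)+d_{H_N}(w,b)\le d_{H_N}(a,b)+C\}$$

*has $O(N\log^2N)$ elements.*

*Proof.* By Bollobás and Fernandez de la Vega [4], a random cubic graph has diameter at most $\log N+\log\log N+O(1)$ with high probability. Let $\Delta$ be the diameter plus $C$. At most $2^{i+1}$ nodes are at distance $i$ from $w$. Hence

$$|\Pi_w(C)|\le\sum_{i+j\le\Delta}2^{i+j+2}=O(\Delta2^\Delta)=O(N\log^2N).\qquad\square$$

### 4.2 Contracting the whole network

**Theorem 8.** *Let $f$ be a $\pi$-flow with $\mathcal I(f)=p$. Let $H$ be a connected graph of maximum degree at most three with $N$ nodes, where $3\le N\le1/(500p)$. Then $V$ can be partitioned into non-empty connected sets $V_a$, $a\in V(H)$, such that:*

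1. *$G$ has an edge between $V_a$ and $V_b$ whenever $ab\in E(H)$;*
2. *$\pi(V_a)=O(\log^2n/N)$ for all $a$.*

*Given $f$, the partition can be found in expected polynomial time.*

*Proof.* A *link* is a pair $e=(a,x)$, where $x$ is an edge of $H$ and $a$ is an endpoint of $x$. There are at most $3N$ links. For $X\subseteq V$, let $g(X)$ be the probability that a path drawn from $f$ meets $X$.

*Sampling.* For every node $a$ and every edge $x$ of $H$, draw $T_a$ and $T_x$ from $\pi$. For every link $e$, draw a table $U_e$ that holds, for each pair $(s,t)$ in the support of $\pi\times\pi$, a path from $f$ conditioned on these endpoints. All these variables are independent. For $e=(a,x)$ put $P_e=U_e(T_a,T_x)$. Each $P_e$ has distribution $f$, and $P_{(a,x)}$ and $P_{(b,x')}$ are independent when $a\ne b$ and $x\ne x'$.

We declare two kinds of events bad:

- $P_{(a,x)}$ meets $P_{(b,x')}$, where $a\ne b$ and $x\ne x'$. This has probability at most $p$.
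- $g(P_e)>144p$. Since $\mathbb E\,g(P_e)=\operatorname{col}(f)$, this has probability at most $1/144$.

Each variable affects at most three links. The events depending on it therefore have total probability at most $9Np+3/144<1/24$. From now on we sample from the distribution of Lemma 5.

*The minor.* For every edge $x=ab$ of $H$, name its endpoints so that $b$ has degree at least two. Keep $P_{(a,x)}$ whole, and cut $P_{(b,x)}$ just before its first node on $P_{(a,x)}$. Such a node exists, since both paths end at $T_x$. It is not $T_b$, since $T_b$ lies on the path of another link at $b$, which avoids $P_{(a,x)}$.

Let $B_a$ be the union of the resulting paths of the links at $a$. It is connected and contains $T_a$. The sets $B_a$ are disjoint, and $B_a$ is adjacent to $B_b$ whenever $ab\in E(H)$.

*Balance.* Let $q_a(X)$ be the probability that a path drawn from $f$, conditioned to start at $T_a$, meets $X$. This is a function of $T_a$ with values in $[0,1]$, whose original expectation is $g(X)$.

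Fix $v\in V$. Use $2^q\le1+q$ on $[0,1]$, expand the product, and apply Lemma 5 to each term:

$$\mathbb E\,2^{\sum_aq_a(\{v\})}\le\sum_{J\subseteq V(H)}\mathbb E\prod_{a\in J}q_a(\{v\})\le(1+2p)^N\le2.$$

Next fix a link $e=(b,x)$. We may insert the indicator of $g(P_e)\le144p$, which always equals 1 in our distribution. For $b\notin J$, the product of this indicator with $\prod_{a\in J}q_a(P_e)$ depends on $|J|+3$ variables. Conditioning on $P_e$ shows that its original expectation is at most $(144p)^{|J|}$. Therefore

$$\mathbb E\,2^{\sum_{a\ne b}q_a(P_e)}\le8(1+288p)^N\le15.$$

Put $\tau=\log(6n)$. By Proposition 2, $N\le n/500$. Markov's inequality shows that, except with probability $(2n+45N)2^{-\tau}\le1/2$, all the sums in these exponents are at most $\tau$. Repeat the sampling until this holds.

Now choose $a$ uniformly, draw a path from $f$ conditioned to start at $T_a$, and reverse it. This walk starts with distribution $\pi$ and ends in $B_a$. It meets a set $X$ with probability $\frac1N\sum_aq_a(X)$. This is at most $\tau/N$ for a single node and at most $3(\tau+1)/N$ for a set $B_b$. Lemma 6 completes the proof. □

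## 5 Balancing betweenness via edge lengths

We first show that interference is an obstacle for every choice of lengths.

**Lemma 9.** *For all positive lengths $\ell$ and all $0<\epsilon\le1$, we have $B_\epsilon(G,\ell)\ge\epsilon\,\mathcal I(G,\pi)/7$.*

*Proof.* Write $B=B_\epsilon(G,\ell)$, and let $f$ be a $\pi$-flow supported on shortest paths. Clearly $\operatorname{con}(f)\le B$.

Fix a path $P$ of length $L$. Mark its first node, and then mark each node that lies more than $\epsilon L/2$ beyond the previous mark. There are at most $1+2/\epsilon$ marks, and every node of $P$ is within $\epsilon L/2$ of one.

Suppose a shortest path $P'$ of length at least $L$ meets $P$. It can visit a mark by a detour of length at most $\epsilon L$, so that mark is $\epsilon$-between the endpoints of $P'$. For $P'$ drawn from $f$, this has probability at most $(1+2/\epsilon)B$.

By symmetry between the two paths, $\operatorname{col}(f)\le2(1+2/\epsilon)B$. Hence $\mathcal I(f)\le7B/\epsilon$. □

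**Lemma 10.** *Given a $\pi$-flow $f$, one can find in expected polynomial time lengths $\ell:E\to\{1,n,n^2\}$ such that $B_\epsilon(G,\ell)=O(\mathcal I(f)\log^6n)$ for $\epsilon=1/\log n$.*

*Proof.* Let $N$ be the largest even integer not exceeding $1/(500\,\mathcal I(f))$. If $N$ is below the threshold of Lemma 7, the claim follows from $B_\epsilon\le1$. Otherwise apply Theorem 8 with $H=H_N$.

Give length 1 to the edges inside each part. For every $ab\in E(H)$, give length $n$ to one edge between $V_a$ and $V_b$. Give length $n^2$ to all other edges. For $s\in V_a$ and $t\in V_b$, we then have

$$n\,d_H(a,b)\le d(s,t)\le n\,(d_H(a,b)+1).$$

If $v\in V_w$ is $\epsilon$-between $s$ and $t$, it follows that

$$d_H(a,w)+d_H(w,b)\le(1+\epsilon)(d_H(a,b)+1)\le d_H(a,b)+O(1).$$

So $(a,b)\in\Pi_w(C)$ for an absolute constant $C$. The $\epsilon$-load of $v$ is at most

$$O(N\log^2N)\cdot O(\log^2n/N)^2=O(\log^6n/N).\qquad\square$$

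Combining the two lemmas gives the characterization.

**Theorem 11.** *For every connected network $G$, every $\pi$, and $\epsilon=1/\log n$,*

$$\frac{\mathcal I(G,\pi)}{7\log n}\;\le\;\inf_\ell B_\epsilon(G,\ell)\;\le\;O\big(\mathcal I(G,\pi)\log^6n\big).$$

*Remark.* Multiply each length in Lemma 10 by any factor in $[1,1+\epsilon]$. Every node of a new shortest path is $\epsilon$-between its endpoints under the old lengths. So the bound on ordinary betweenness survives such perturbations, including those that make all shortest paths unique.

## 6 Balancing betweenness via edge deletion

Fix a $\pi$-flow $f$ with $\mathcal I(f)=p$ and a $\pi$-bounded traffic matrix $D$. We construct a subnetwork with unit lengths and maximum load $\tilde O(p)$. Every load is at most 1, so we may assume that $n$ is large and that $p\le\log^{-30}n$. Figure 1 outlines the construction.

```
1: Procedure balance(G, f, D)
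2:   contract G onto the host graph Γ
3:   measure the length in G of each edge of Γ
4:   build k long disjoint paths (pads) of nearly equal length
5:   partition Γ into k small cells, one around each pad
6:   assign the pads at random to the edges of a compact cubic graph H
7:   join the pads by short trees into a subdivision S of H
8:   attach all other nodes to S by forests inside the cells
9:   if the maximum load is too large, repeat from line 6
```

Figure 1: Constructing the subnetwork.

### 6.1 The host graph

**Lemma 12 (Connector).** *For every power of two $m\ge2$ there is a connected graph $X_m$ of maximum degree three, with $m$ terminals of degree one, such that:*

1. *its nodes are partitioned into $m$ paths, called rows, each with $\Theta(\log m)$ nodes and one terminal;*
2. *any disjoint pairs of terminals can be joined by node-disjoint paths with $O(\log m)$ nodes each.*

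*Proof.* The Beneš network has $m$ rows and $2\log m+1$ levels. It connects its inputs to its outputs by node-disjoint paths according to any permutation [18, Section 3.2]. Replace each node by an edge, with one end taking the incoming edges and the other the outgoing edges. Join the outputs in pairs, and take the inputs as terminals. To connect two terminals, route them to two joined outputs. □

For a large even $M$, let $F$ be $H_M$ with every edge subdivided once. Call its $M$ original nodes *junctions* and its $3M/2$ new nodes *ports*. For every ordered pair of nodes of $F$, fix a shortest path $P_{uu'}$.

**Lemma 13.** *Each $P_{uu'}$ has $O(\log M)$ nodes, and each node of $F$ lies on $O(M\log^2M)$ of these paths.*

*Proof.* Map each node $u$ to a junction $a(u)$ at distance at most one. At most four nodes have the same image. If $v\in P_{uu'}$, then $(a(u),a(u'))\in\Pi_{a(v)}(3)$. Both claims follow from Lemma 7. □

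The *host graph* $\Gamma$ consists of two copies $F_1,F_2$ of $F$ and the connector $X_m$, where $m$ is the least power of two with $m\ge3M$. Each port is joined to a terminal of its own. The host is connected, has maximum degree three, and has $\Theta(M\log M)$ nodes.

Choose the largest even $M$ with $|V(\Gamma)|\le1/(500p)$. Then $\log^{20}n\le M\le n$. Theorem 8 gives a partition of $V$ into connected parts $V_z$, $z\in V(\Gamma)$, with

$$\pi(V_z)\le\Lambda=O(p\log^2n).$$

Select one edge of $G$ for each edge of $\Gamma$. At most three selected edges end in $V_z$. In a spanning tree of $V_z$, choose a node from which the paths to their ends are otherwise disjoint. This realizes a subdivision of $\Gamma$ in $G$, in which the edge $zz'$ becomes a path inside $V_z\cup V_{z'}$. Let $\lambda(zz')\ge1$ be the length of that path. In Sections 6.2 and 6.3, length means $\lambda$-length. We have no control over these lengths, except that a simple path has length at most $n$.

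### 6.2 Pads of nearly equal length

For a junction $z$, let $\lambda(z)$ be the largest length of its three edges. Put $m_0=\lfloor M/\log^3n\rfloor$, and let $\mu_i$ be the $m_0$-th largest value of $\lambda(z)$ in $F_i$. By symmetry assume $\mu_1\le\mu_2$, and put $\mu=\mu_2$. We will take long pieces from $F_2$ and join them by short pieces from $F_1$.

Call a path *light* if each of its edges has length at most $\mu$. For ports $y,y'$ of $F_1$, let $\chi(y,y')$ be the probability that $P_{yu}$ meets $P_{y'u'}$, for independent uniform nodes $u,u'$ of $F_1$.

**Lemma 14.** *There is a set $Z$ of at least $M/\log^4n$ ports of $F_1$ such that, for every $y\in Z$:*

1. *$P_{yu}$ is light for at least three quarters of the nodes $u$ of $F_1$;*
2. *$\sum_{y'\in Z\setminus\{y\}}\chi(y,y')\le1/1200$.*

*Proof.* Fewer than $m_0$ junctions of $F_1$ have $\lambda(z)>\mu$, and a path avoiding them is light. By Lemma 13 they lie on $o(M^2)$ of the fixed paths. Thus all but $o(M)$ ports satisfy the first condition.

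Lemma 13 also gives $\sum_{y'}\chi(y,y')=O(\log^3n)$ for every $y$. Sample each port satisfying the first condition independently with probability $1/\log^4n$. Given that $y$ is sampled, its sum over the other sampled ports has expectation $O(1/\log n)$. Discard $y$ if this sum exceeds $1/1200$. By Markov's inequality, the expected number of surviving ports is $(3/2-o(1))M/\log^4n$. □

**Lemma 15.** *There are a number $A\ge\mu\log^3n$ and $k=\Omega(M/\log^8n)$ node-disjoint paths in $\Gamma$, called pads, where $k$ is a multiple of three. Each pad has both ends in $Z$ and no other node in $F_1$. It has $O(\log^4n)$ nodes, and its length is in $[A,(1+1/\log n)A]$.*

*Proof.* At least $m_0$ junctions of $F_2$ have $\lambda(z)\ge\mu$. At least a quarter of them form an independent set of $H_M$. Each of these is the middle node of a port–junction–port path of length at least $\mu$, and these paths are disjoint.

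Divide them into groups of $\lceil\log^3n\rceil$, ignoring a remainder. There are $\Theta(M/\log^6n)$ groups, so we can give each group two ports of $Z$ of its own. One application of Lemma 12 joins every group into a single path between its two ports.

The resulting paths have lengths between $\mu\log^3n$ and $n$. This range is covered by $O(\log^2n)$ intervals of ratio $1+1/\log n$. Keep the paths of the most popular interval, discarding at most two to make their number a multiple of three. Let $A$ be their least length. □

**Lemma 16.** *The nodes of $\Gamma$ can be partitioned into connected cells $C_1,\dots,C_k$, where $C_j$ contains the $j$-th pad and $|C_j|\le K=\tilde O(1)$.*

*Proof.* Add each port to the row of its terminal, and each junction to the row of an adjacent port. This partitions $\Gamma$ into connected blocks with $O(\log n)$ nodes and one terminal each. Every node first walks within its block to the terminal.

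Choose one terminal on each pad as a target. Split the other terminals into at most $\lceil m/k\rceil=\tilde O(1)$ batches of size at most $k$. By Lemma 12, each batch can be joined to distinct targets by disjoint paths. Continue the walks along these paths.

Every node of $\Gamma$ is on $\tilde O(1)$ walks. Since pads have $\tilde O(1)$ nodes, every pad meets $\tilde O(1)$ walks. Apply Lemma 6 in $\Gamma$ with the uniform distribution. □

### 6.3 Joining the pads

Let $N=2k/3$ and $H=H_N$, so that $H$ has $k$ edges. Orient the edges of $H$ and the pads arbitrarily, and choose a uniformly random bijection $\sigma$ from edges to pads. This assigns to each node $a$ of $H$ three ports of $Z$, one end of each of its three pads.

We next connect these triples. The second part of the lemma says that the connections are well spread over the cells, which is what lets us handle an arbitrary traffic matrix.

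**Lemma 17.** *One can choose, at random, node-disjoint trees $\tau_a\subseteq F_1$, $a\in V(H)$, with the following properties.*

1. *The tree $\tau_a$ has $O(\log n)$ nodes. It consists of three light paths, possibly trivial and otherwise disjoint, from a common node to the three ports of $a$.*
2. *Let $J_a$ be the set of indices of the cells that meet $\tau_a$. There is $K_1=\tilde O(1)$ such that, for any $r\le k/2$ distinct and pairwise non-adjacent nodes $a_1,\dots,a_r$, and any indices $j_1,\dots,j_r$,*
$$\Pr[\,j_i\in J_{a_i}\text{ for all }i\,]\le(K_1/N)^r.$$

*The probability is over both $\sigma$ and the trees.*

*Proof.* Fix $\sigma$. By Lemma 14, for each $a$ at least a quarter of the nodes $u$ of $F_1$ have light paths $P_{yu}$ from all three ports $y$ of $a$. Choose $u_a$ uniformly among them, independently for each $a$. Let $R_a$ be the union of the three paths.

For $a\ne b$, declare the event $R_a\cap R_b\ne\emptyset$ bad. Its probability is at most $16\sum\chi(y,y')$, summed over the ports $y$ of $a$ and $y'$ of $b$. The events depending on $u_a$ thus have total probability at most $48/1200<1/24$. Sample from the distribution of Lemma 5, and let $\tau_a$ be a minimal tree in $R_a$ containing the three ports. This gives the first property.

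For a port $y$, let $\theta_j(y)$ be the fraction of nodes $u$ of $F_1$ for which $P_{yu}$ meets $C_j$. For a pad, let $\theta_j$ be the sum over its two ends. By Lemmas 13 and 16, the sum of $\theta_j$ over all pads is $O(K\log^2n)$.

Given $\sigma$, Lemma 5 bounds the probability in the second property by

$$2^r\prod_{i=1}^r\Big(4\sum_{e\ni a_i}\theta_{j_i}(\sigma(e))\Big).$$

Expanding the product gives $3^r$ terms. Each involves $r$ distinct edges of $H$, because the $a_i$ are non-adjacent. Over a random $\sigma$, the expectation of each term is at most

$$\frac{O(K\log^2n)^r}{k(k-1)\cdots(k-r+1)}\le\Big(\frac{O(K\log^2n)}{N}\Big)^r.$$

So we may take $K_1=O(K\log^2n)$. □

The trees and the pads together form a subdivision of $H$ in $\Gamma$. Let $S$ be its realization in $G$. Each edge of $H$ becomes a path in $S$ made of one pad and two light paths. Its length is therefore between $A$ and

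$$A'=(1+1/\log n)A+O(\mu\log n)=(1+O(1/\log n))A.$$

Let $Q_j=\bigcup_{z\in C_j}V_z$. These sets partition $V$. Each is connected, meets $S$, and has $\pi(Q_j)\le K\Lambda$. In each $Q_j$, choose a spanning forest with exactly one node of $S$ in every tree, called its *root*. Define $G'$ to be $S$ together with these forests. It is a connected spanning subnetwork of $G$.

### 6.4 Bounding the load

**Lemma 18.** *There are labels $a(v)\in V(H)$, $v\in V$, and an absolute constant $C$ such that:*

1. *if $v\in Q_j$, then $j\in J_{a(v)}$;*
2. *if $v$ lies on a shortest path from $s$ to $t$ in $G'$, then $(a(s),a(t))\in\Pi_{a(v)}(C)$.*

*Proof.* A node of $S$ lies in some $V_z$, where $z$ belongs to a tree or a pad. If $z\in\tau_a$, label the node $a$. Otherwise $z$ lies on the pad of an edge of $H$, and we label the node by either endpoint of that edge. All other nodes take the label of their root.

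The first property holds because $\tau_a$ contains an end of each of its three pads, and each pad lies in one cell.

Let $\rho(v)$ be the root of $v$. It lies on the path of an edge of $H$ incident to $a(v)$, so it is within $A'$ of the branch node representing $a(v)$. Consequently, for all $u,u'\in V$,

$$A\,d_H(a(u),a(u'))-2A'\;\le\;d_S(\rho(u),\rho(u'))\;\le\;A'\big(d_H(a(u),a(u'))+2\big).$$

Each tree of the forests meets $S$ only at its root. So if $v$ lies on a shortest path from $s$ to $t$, then $\rho(v)$ lies on a shortest path from $\rho(s)$ to $\rho(t)$ in $S$. Hence

$$d_H(a(s),a(v))+d_H(a(v),a(t))\le\frac{A'}{A}\big(d_H(a(s),a(t))+6\big).$$

The right side is at most $d_H(a(s),a(t))+O(1)$, since $A'/A=1+O(1/\log n)$ and $H$ has diameter $O(\log n)$. □

From now on write $\Pi_w=\Pi_w(C)$. Define

$$\delta_{jj'}=\frac1{K\Lambda}\sum_{s\in Q_j,\;t\in Q_{j'}}D(s,t),\qquad Y_{ab}=\sum_{j\in J_a,\;j'\in J_b}\delta_{jj'}.$$

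The matrix $\delta$ was determined before the random choices of Section 6.3. Its row and column sums are at most 1, since $D$ is $\pi$-bounded.

Each $J_a$ has $O(\log n)$ elements. Each index belongs to at most $K$ sets $J_a$, because the trees are disjoint. Enlarging $K_1$ if necessary, we may therefore assume that all row and column sums of $Y$ are at most $K_1$.

**Lemma 19.** *With probability at least $1/2$, every node $w$ of $H$ satisfies $\sum_{(a,b)\in\Pi_w}Y_{ab}=\tilde O(1)$.*

*Proof.* Fix $w$. If $(a,b)\in\Pi_w$ and $d_H(a,b)\le1$, then $a$ is within distance $C+1$ of $w$. There are $O(1)$ such nodes, so these pairs contribute $O(K_1)$. Call the other pairs of $\Pi_w$ *far*, and let $Y^*$ be their total contribution.

Put $r=\lceil\log(2N)\rceil$. Call a sequence of far pairs *separated* if all its nodes are distinct and pairwise non-adjacent. Let

$$W=\sum\;\prod_{i=1}^rY_{a_ib_i},$$

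where the sum is over separated sequences of $r$ pairs.

Consider a separated sequence of fewer than $r$ pairs. A far pair fails to extend it only if it contains one of at most $8r$ nodes. Such pairs contribute at most $16rK_1$ to $Y^*$. Building the sequence one pair at a time, we obtain

$$Y^*\ge32rK_1\quad\Longrightarrow\quad W\ge(Y^*/2)^r.$$

On the other hand, expand each $Y_{a_ib_i}$ and apply Lemma 17 to the $2r\le k/2$ nodes of the sequence. The entries of $\delta$ sum to at most $k$, so

$$\mathbb E\,W\le\Big(|\Pi_w|\cdot k\cdot\frac{K_1^2}{N^2}\Big)^r\le K_2^{\,r},\qquad K_2=O(K_1^2\log^2n).$$

By Markov's inequality, $Y^*$ exceeds $\max\{32rK_1,\,4K_2\}$ with probability at most $2^{-r}\le1/(2N)$. A union bound over $w$ finishes the proof. □

**Theorem 20.** *Let $G$ be a connected undirected network, $f$ a $\pi$-flow, and $D$ a $\pi$-bounded traffic matrix. Then $G$ has a connected spanning subnetwork in which, with unit lengths, every node has load at most*

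$$\tilde O(\mathcal I(f))\le\tilde O\big(\operatorname{len}(f)\operatorname{con}(f)\big).$$

*Given $f$ and $D$, it can be found in expected polynomial time.*

*Proof.* By Lemma 18, the load of $v$ in $G'$ is at most $K\Lambda\sum_{(a,b)\in\Pi_{a(v)}}Y_{ab}$. By Lemma 19, with probability at least $1/2$ this is $\tilde O(p)$ for all $v$. The second bound is Proposition 2.

Lemmas 5 and 6 are algorithmic, and Beneš routing takes polynomial time. Every other random step succeeds with at least inverse polynomial probability, and its outcome can be checked in polynomial time. □

## 7 Relating betweenness to congestion and cohesion

We first compare with the optimal flow.

**Corollary 21.** *Let $c=\operatorname{con}(G,\pi)$. If some $\pi$-flow has congestion $O(c)$ and average length at most $h$, then $G$ has a connected spanning subnetwork $G'$ with*

$$c\le B_0(G')\le\tilde O(h)\cdot c.$$

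*Every connected network has such a subnetwork with $B_0(G')\le\tilde O(\sqrt n)\cdot c$.*

*Proof.* Apply Theorem 20 to the product traffic. For the last claim, take a flow of minimum congestion. Proposition 2 gives $B_0(G')\le\min\{1,\tilde O(nc^2)\}$, and the minimum of two numbers is at most their geometric mean. □

Minimizing congestion subject to a bound on the average length is a linear program, so these subnetworks can be found in expected polynomial time. The first bound does not require high cohesion. Its hypothesis concerns the paths of a good flow, and small diameter alone does not imply it.

**Corollary 22.** *Let $G$ be a connected network of cohesion $\phi$.*

1. *With $G'$ ranging over the connected spanning subnetworks of $G$,*
$$\Omega\Big(\frac1{\phi n}\Big)\le\frac1n+\min_{G'}\mathrm{NVB}(G')\le\tilde O\Big(\frac1{\phi^2n}\Big).$$
2. *For every traffic matrix in which each node sends and receives at most one unit, some connected spanning subnetwork has maximum load $\tilde O(1/\phi^2)$.*
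3. *For uniform $\pi$ and $\epsilon=1/\log n$, some lengths give $B_\epsilon(G,\ell)=O(\log^8n/(\phi^2n))$.*

*Proof.* Take $\pi$ uniform. Theorem 4 and Proposition 2 give $\mathcal I(G,\pi)=O(\log^2n/(\phi^2n))$. The upper bounds follow from Theorem 20 and Lemma 10, after dividing the traffic by $n$ in the second item.

For the lower bound, the shortest path flow of $G'$ is a flow in $G$ of congestion $O(\mathrm{NVB}(G')+1/n)$. Now apply Theorem 4. □

Finally, planar networks show that the exponent in the third item is the right one.

**Proposition 23.** *Every connected planar network has $B_\epsilon(G,\ell)=\Omega(\epsilon)$ for all $\pi$, all lengths, and all $0<\epsilon\le1$. Consequently, the exponent 2 in Corollary 22(3) cannot be decreased, even at the cost of further logarithmic factors.*

*Proof.* If $\mathcal I(G,\pi)\le1/3000$, Theorem 8 gives a $K_{3,3}$ minor, which is impossible. Lemma 9 yields the first claim.

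In the $\sqrt n\times\sqrt n$ grid, routing along a row and then along a column has congestion $O(n^{-1/2})$. By Theorem 4 the cohesion is $\Omega(n^{-1/2})$. A bound of $\tilde O(1/(\phi^\alpha n))$ with $\alpha<2$ would make $B_{1/\log n}$ polynomially small, contradicting the first claim. □

## 8 Conclusions

We showed that the gap between vertex betweenness and optimal vertex congestion can be reduced to a polylogarithmic factor by deleting edges, provided a near-optimal flow has polylogarithmic average length. In every connected network, the best betweenness of a spanning subnetwork determines the cohesion up to a square and logarithmic factors. When lengths may be chosen and nearly shortest routes are counted, interference determines the optimum up to logarithmic factors.

Our constructions start from a flow, so they do not speed up the computation of cohesion. For traffic that is not a product, the guarantee is relative to the per-node totals, and not to the optimal flow for that particular matrix.

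The main remaining question is whether edge lengths can bring ordinary betweenness within a polylogarithmic factor of the optimal congestion in *every* undirected network. Lemma 9 shows what a positive answer would involve. Where interference is much larger than congestion, as in a grid, every choice of lengths leaves some node nearly between far more pairs than the optimal congestion allows. A construction for such networks would have to exploit very small differences in length, or the way ties are split.

## References

[1] Z. Bar-Yossef, I. Guy, R. Lempel, Y. S. Maarek, and V. Soroka. Cluster ranking with an application to mining mailbox networks. Version of December 9, 2006.

[2] P. Biswal, J. R. Lee, and S. Rao. Eigenvalue bounds, spectral partitioning, and metrical deformations via flows. *Journal of the ACM*, 57(3), 2010.

[3] A. Bley. Approximability of unsplittable shortest path routing problems. *Networks*, 54(1), 2009.

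[4] B. Bollobás and W. Fernandez de la Vega. The diameter of random regular graphs. *Combinatorica*, 2(2):125–134, 1982.

[5] T. Carpenter, G. Karakostas, and D. Shallcross. Practical issues and algorithms for analyzing terrorist networks. In *Proceedings of the Western Simulation MultiConference*, 2002.

[6] J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta. (Almost) tight bounds and existence theorems for single-commodity confluent flows. *Journal of the ACM*, 54(4), 2007.

[7] M. Chiesa, G. Kindler, and M. Schapira. Traffic engineering with equal-cost-multipath: An algorithmic perspective. *IEEE/ACM Transactions on Networking*, 25(2), 2017.

[8] J. Chuzhoy and R. Nimavat. Large minors in expanders. arXiv:1901.09349, 2019.

[9] B. Danila, Y. Yu, J. A. Marsh, and K. E. Bassler. Optimal routing on complex networks. arXiv:cond-mat/0607017, 2006.

[10] N. G. Duffield, P. Goyal, A. Greenberg, P. Mishra, K. K. Ramakrishnan, and J. E. van der Merwe. A flexible model for resource management in virtual private networks. In *Proceedings of ACM SIGCOMM*, 1999.

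[11] U. Feige, M. Hajiaghayi, and J. R. Lee. Improved approximation algorithms for minimum weight vertex separators. *SIAM Journal on Computing*, 38(2), 2008.

[12] B. Fortz and M. Thorup. Increasing Internet capacity using local search. *Computational Optimization and Applications*, 29(1), 2004.

[13] B. Haeupler, B. Saha, and A. Srinivasan. New constructive aspects of the Lovász local lemma. *Journal of the ACM*, 58(6), 2011.

[14] B. Kolbe and J. Spalding-Jamieson. On eigenvalue bounds for bounded genus graphs and minor-free graphs. arXiv:2608.27179, 2026.

[15] T. Korhonen and D. Lokshtanov. Induced-minor-free graphs: Separator theorem, subexponential algorithms, and improved hardness of recognition. arXiv:2308.04795, 2023.

[16] M. Krivelevich. Expanders – how to find them, and what to find in them. arXiv:1812.11562, 2019.

[17] H. Le. A separator for minor-free graphs beyond the flow barrier. arXiv:2605.05494, 2026.

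[18] F. T. Leighton. *Introduction to Parallel Algorithms and Architectures: Arrays, Trees, Hypercubes*. Morgan Kaufmann, 1992.

[19] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46(6):787–832, 1999.

[20] Z. Liu, M.-B. Hu, R. Jiang, W.-X. Wang, and Q.-S. Wu. Method to enhance traffic capacity for scale-free networks. *Physical Review E*, 76(037101), 2007.

[21] R. A. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 57(2), 2010.

[22] S. Sreenivasan, R. Cohen, E. López, Z. Toroczkai, and H. E. Stanley. Communication bottlenecks in scale-free networks. arXiv:cs/0604023, 2006.

[23] M. Thorup. Compact oracles for reachability and approximate distances in planar digraphs. *Journal of the ACM*, 51(6), 2004.

[24] D. Xu, M. Chiang, and J. Rexford. Link-state routing with hop-by-hop forwarding can achieve optimal traffic engineering. *IEEE/ACM Transactions on Networking*, 19(6), 2011.

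[25] G. Yan, T. Zhou, B. Hu, Z.-Q. Fu, and B.-H. Wang. Efficient routing on complex networks. *Physical Review E*, 73(046108), 2006.
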